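# Linear Quadratic Gain Design with Mixed Discounting: A Contraction Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear discrete-time systems whose objective adds discounted quadratic terms to an undiscounted quadratic cost. Such objectives arise when discounted chance constraints are handled by Chebyshev's inequality. They are time-inconsistent, so backward induction computes an equilibrium between successive decisions rather than an optimum. Among all non-increasing discount sequences that tend to zero, we determine those for which every stabilisable and detectable problem has a unique linear equilibrium. This holds if and only if the discounted terms share one geometric sequence. In that case the coupled Riccati iteration, although not monotone, contracts an explicit Finsler metric. It converges exponentially from every positive semidefinite initial value, in any dimension and without a smallness condition. In every other case there is a two-input problem with at least two stabilising equilibrium gains, and with time-varying equilibria that follow any prescribed sequence of signs. We deduce that, under the corresponding stabilisability and detectability hypotheses, present-biased quasi-hyperbolic discounting always gives a unique linear equilibrium, whereas hyperbolic discounting need not.

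**Index Terms:** Discounted chance constraints, coupled Riccati equations, time inconsistency, contraction, multiobjective optimisation, model predictive control.

## I. Introduction

Linear quadratic (LQ) design rests on a well-posedness theorem. For a stabilisable and detectable problem, the Riccati equation has one positive semidefinite solution, this solution is stabilising, and finite horizon solutions converge to it. The theorem also covers weighted sums of quadratic objectives, provided that all of them weight time in the same way.

Discounted chance constraints violate this proviso. Yan, Goulart and Cannon [1], [2] used them to obtain recursively feasible Model Predictive Control (MPC) under unbounded disturbances. Chebyshev's inequality turns such a constraint into a discounted quadratic sum, while the cost remains undiscounted. In [1], the feedback gains that trade off these two quantities are generated by a pair of coupled Riccati recursions. Their global convergence is asserted in [1, Theorem 4] by reference to standard dynamic programming. Gain generation for several constraints is identified there as a remaining difficulty.

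Standard dynamic programming does not apply to these recursions. The relative weight of the two stage costs at a given future time changes as that time approaches, so the principle of optimality fails. Section VII shows that the recursion is not monotone and that its limit need not be optimal, even among constant gains. What it computes is a consistent plan in the sense of Strotz [3]: each input is optimal given the feedback laws used afterwards.

The same notion underlies quasi-hyperbolic discounting in economics [4], [5]. Mixtures of discount factors also occur in collective choice [6] and in Markov decision processes [7]. On a finite horizon there is a developed equilibrium theory [8], [9], including existence and uniqueness of linear equilibria for deterministic LQ problems [10].

The infinite horizon is less well understood. Nonlinear equilibria can be highly non-unique even with one state [11], [12]. A recent study of continuous-time LQ problems [13] shows that its equilibrium equation can have no solution when the discount function is integrable but decays slowly. We are not aware of an earlier proof of uniqueness and convergence for arbitrary multivariable LQ problems under a non-exponential discount, including the quasi-hyperbolic one.

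For the ordinary Riccati map, convergence can be explained by contraction of a metric on positive definite matrices [14], [15], [16]. We follow this idea in the differential form of [17], but the coupled map needs a different metric. The contributions are as follows.

- For one geometric discount, we construct a metric in which the coupled Riccati map contracts. The estimate allows time-varying data and multiplicative noise. It proves the convergence asserted in [1], under weaker hypotheses.
- We prove the converse. Every other finite family of non-increasing discount sequences tending to zero admits a two-input problem with several equilibria. Two chance constraints with different discount factors already suffice, and the iteration may then fail to converge.
- For controllable systems with positive definite weights $Q$ and $R$, quasi-hyperbolic discounting with bias parameter $\beta>0$ always gives a unique linear equilibrium if and only if $\beta\le2$. Hyperbolic discounting can give several.

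All uniqueness statements concern linear state feedback.

Section II formulates the problem and states the main result. Section III proves existence and stability. Section IV establishes the contraction, and Section V proves the converse. Section VI treats online gain updates, single discount functions and continuous time. Section VII gives numerical examples and Section VIII concludes. Some proofs are deferred to the Appendix.

*Notation:* We write $\|x\|_W^2=x^\top Wx$. The symbols $\succeq$ and $\succ$ denote the semidefinite and definite orders on symmetric matrices. A pair of matrices is called positive semidefinite if both members are. A sequence is *geometric* if it equals $\{\gamma^i\}_{i\ge0}$ for some $\gamma\in[0,1)$, with $0^0=1$.

## II. Problem Description

Consider the system

$$x_{k+1}=Ax_k+Bu_k=M\xi_k,\qquad M:=[A\;\;B],\qquad \xi_k:=\begin{bmatrix}x_k\\u_k\end{bmatrix},\tag{1}$$

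with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The objective at time $k$ is

$$J_k=\sum_{i=0}^\infty\Big(\|\xi_{k+i}\|^2_{W_0}+\sum_{j=1}^m d_j(i)\,\|\xi_{k+i}\|_{W_j}^2\Big).\tag{2}$$

Here $m\ge1$ and $W_0,\dots,W_m\succeq0$. Each *discount sequence* $d_j$ is non-increasing, with $d_j(0)=1$ and $d_j(i)\to0$.

**Assumption 1.** The pair $(A,B)$ is stabilisable. In the partition $W_0=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}$ we have $R\succ0$. Every trajectory of (1) with $W_0\xi_k=0$ for all $k$ tends to zero.

For $S=0$, the last condition is detectability of $(A,Q^{1/2})$.

The problem of [1] has the constraint $\sum_k\gamma^k\,\mathbb P\{\|Cx_k+Du_k\|\ge1\}\le e$. Its gain design problem with parameter $\mu\in(0,1]$ is (2) with

$$m=1,\quad d_1(i)=\gamma^i,\quad W_0=\operatorname{diag}(Q,R),\quad W_1=\lambda[C\;\;D]^\top[C\;\;D],\quad \lambda=\frac{1-\mu}{\mu}.\tag{3}$$

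Under linear feedback, independent zero-mean additive disturbances add to each expected future stage cost a term that does not depend on the current input. We therefore omit them.

### A. Equilibria

A sequence of gains $\{K_k\}_{k\ge0}$ is an *equilibrium* if two conditions hold.

1. There is a constant $c$ such that the laws $u_i=K_ix_i$, $i\ge k$, give $J_k\le c\|x_k\|^2$ for all $k$ and $x_k$.
2. For all $k$ and $x_k$, the input $u_k=K_kx_k$ minimises $J_k$ when $u_i=K_ix_i$ for $i>k$.

If the sequence is constant, its value is an *equilibrium gain*. In MPC terms, a controller that optimises the first input and predicts with this gain thereafter returns the same gain.

### B. The coupled Riccati iteration

Let

$$E=[I\;\;0],\qquad U=\begin{bmatrix}0\\I\end{bmatrix},\qquad V(K)=\begin{bmatrix}I\\K\end{bmatrix}.$$

For a symmetric $H$ with $U^\top HU\succ0$, define $L(H):=-(U^\top HU)^{-1}U^\top HE^\top$. The matrix $V=V(L(H))$ satisfies

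$$U^\top HV=0,\qquad V^\top HV\preceq V(K)^\top HV(K)\quad\text{for all }K.\tag{4}$$

Suppose that $d_j(i)=\gamma_j^i$, and put $\gamma_0=1$. Backward induction updates one cost matrix for each term of (2):

$$H_j=W_j+\gamma_jM^\top P_jM,\qquad V=V\Big(L\Big(\sum_{j=0}^mH_j\Big)\Big),\qquad P_j^+=V^\top H_jV.\tag{5}$$

If $\gamma_1=\dots=\gamma_m=\gamma$, we merge the discounted terms by setting $\hat W=W_0$ and $\bar W=\sum_{j\ge1}W_j$. Then (5) becomes a map $Z^+=\mathcal R(Z)$ on pairs $Z=(\hat P,\bar P)$:

$$\begin{gathered}\hat H=\hat W+M^\top\hat PM,\qquad \bar H=\bar W+\gamma M^\top\bar PM,\qquad V=V\big(L(\hat H+\bar H)\big),\\ \hat P^+=V^\top\hat HV,\qquad \bar P^+=V^\top\bar HV.\end{gathered}\tag{6}$$

For the data (3), this is the iteration of [1] with the factor $\lambda$ absorbed into $\bar P$.

### C. Main result

**Theorem 1.** *Fix discount sequences $d_1,\dots,d_m$.*

*(a) Under Assumption 1, an equilibrium gain exists, and every equilibrium is uniformly exponentially stabilising.*

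*(b) Suppose that all $d_j$ equal the same geometric sequence. Under Assumption 1 there is exactly one equilibrium, and it is constant. The map $\mathcal R$ has exactly one positive semidefinite fixed point $Z^*$. Its iterates converge exponentially to $Z^*$, uniformly on bounded sets of positive semidefinite pairs. Both $Z^*$ and the equilibrium gain depend real analytically on $(A,B,\hat W,\bar W,\gamma)$.*

*(c) In every other case, there is a controllable problem with $n_u=2$ that satisfies Assumption 1 and has the following property. For every sequence of signs $\{s_k\}$, there is an equilibrium in which one fixed entry of $K_k$ has sign $s_k$ and is bounded away from zero. If $\{s_k\}$ is periodic, the equilibrium can be chosen with the same period. In particular, there are at least two equilibrium gains.*

*(d) If the $d_j$ are geometric but not all equal, there is a controllable problem with $n_u=2$, satisfying Assumption 1, for which the gains generated by (5) from $P_0=\dots=P_m=0$ do not converge.*

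## III. Existence and Stability

We first make the undiscounted stage cost positive definite by adding a storage function. This is a standard dissipativity device; see, for example, [18].

**Lemma 2.** *Under Assumption 1, there is $Y\succ0$ such that*

$$W_0':=W_0+E^\top YE-M^\top YM\succ0.$$

*Moreover, let $V_k=V(K_k)$, and suppose that a bounded sequence $X_k\succeq0$ satisfies*

$$X_k=V_k^\top(W_0+M^\top X_{k+1}M)V_k.$$

*Then $\{K_k\}$ is uniformly exponentially stabilising.*

The proof is in Appendix A. Existence now follows by comparison with an undiscounted problem. Such comparisons are used for monotone weights on a finite horizon in [8].

*Proof of Theorem 1(a).* The stability claim follows from Lemma 2, applied to the undiscounted cost matrices of the equilibrium.

For existence, put $W^{(i)}=W_0+\sum_{j\ge1}d_j(i)W_j$. These matrices decrease to $W_0$. Choose a stabilising gain $K_\circ$, write $V_\circ=V(K_\circ)$, and let $\Pi$ solve

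$$\Pi=V_\circ^\top(W^{(0)}+M^\top\Pi M)V_\circ.$$

The set of sequences satisfying

$$\Pi\succeq X^{(0)}\succeq X^{(1)}\succeq\dots\succeq0$$

is convex and compact in the product topology. Define a continuous map on it by

$$V=V\big(L(W^{(0)}+M^\top X^{(1)}M)\big),\qquad \tilde X^{(i)}=V^\top\big(W^{(i)}+M^\top X^{(i+1)}M\big)V.$$

The new sequence is non-increasing and positive semidefinite, and (4) gives $\tilde X^{(0)}\preceq\Pi$. The Schauder–Tychonoff theorem therefore provides a fixed point.

At this point, $X=\lim_iX^{(i)}$ satisfies $X=V^\top(W_0+M^\top XM)V$. By Lemma 2, $\Phi=MV$ is Schur stable. Iterating the fixed point equations gives

$$X^{(1)}=\sum_{i\ge0}(V\Phi^i)^\top W^{(i+1)}V\Phi^i.$$

Thus $J_k=\xi_k^\top(W^{(0)}+M^\top X^{(1)}M)\xi_k$ when the gain in $V$ is used after time $k$. By construction, the same gain minimises this expression. ∎

## IV. Contraction of the Coupled Riccati Iteration

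The gain in (6) minimises the sum $\hat H+\bar H$, but in general it minimises neither term. A perturbation of the gain therefore changes $\hat P^+$ and $\bar P^+$ at first order. We absorb this effect by testing perturbations against two vectors.

### A. The metric

For pairs of symmetric matrices $Z=(\hat P,\bar P)$ and $\Delta=(\hat\Delta,\bar\Delta)$, define

$$\begin{aligned}f_\Delta(x,z)&:=x^\top\hat\Delta x+2z^\top(\hat\Delta+\bar\Delta)x,\\ g_Z(x,z)&:=x^\top\hat Px+2z^\top\hat Px+2z^\top(\hat P+\bar P)z\\&\phantom{:}=\|x+z\|^2_{\hat P}+\|z\|_{\hat P}^2+2\|z\|^2_{\bar P}.\end{aligned}\tag{7}$$

Call $Z$ *positive* if $\hat P\succ0$ and $\bar P\succeq0$. Then $g_Z$ is positive definite, and we set

$$\|\Delta\|_Z:=\max_{(x,z)\ne0}\frac{|f_\Delta(x,z)|}{g_Z(x,z)}.\tag{8}$$

This is a norm, because $f_\Delta$ is linear in $\Delta$ and vanishes identically only when $\Delta=0$. We use $|\Delta|:=\|\Delta\|_{(I,0)}$ as a fixed reference norm.

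The first lemma shows that discounting does not increase (8).

**Lemma 3.** *Let $Z$ be positive and $\|\Delta\|_Z\le1$. Then, for all $\gamma\in[0,1]$ and all $x,z$,*

$$|f_{(\hat\Delta,\gamma\bar\Delta)}(x,z)|\le g_{(\hat P,\gamma\bar P)}(x,z).$$

*Proof.* The left side is convex in $\gamma$ and the right side is affine, so it suffices to check the endpoints. The case $\gamma=1$ is the hypothesis. Taking $z=0$ in that case gives $-\hat P\preceq\hat\Delta\preceq\hat P$. Hence

$$|f_{(\hat\Delta,0)}(x,z)|=|x^\top\hat\Delta(x+2z)|\le\tfrac12\|x\|_{\hat P}^2+\tfrac12\|x+2z\|_{\hat P}^2=g_{(\hat P,0)}(x,z),$$

which is the case $\gamma=0$. ∎

The second lemma shows that minimisation over the input acts on $f$ and $g$ by the same substitution.

**Lemma 4.** *Let $H=\hat H+\bar H$ satisfy $U^\top HU\succ0$. Put $V=V(L(H))$ and $Z^+=(V^\top\hat HV,V^\top\bar HV)$. Let $\Delta^+$ be the derivative of $Z^+$ with respect to $(\hat H,\bar H)$ in the direction $(\hat\Gamma,\bar\Gamma)$. For $x,z\in\mathbb R^{n_x}$, define*

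$$T=U(U^\top HU)^{-1}U^\top,\qquad \xi=Vx,\qquad\eta=Vz-T\hat HVx.$$

*Then $E\xi=x$, $E\eta=z$, and*

$$f_{\Delta^+}(x,z)=f_{(\hat\Gamma,\bar\Gamma)}(\xi,\eta),\qquad g_{Z^+}(x,z)=g_{(\hat H,\bar H)}(\xi,\eta).\tag{9}$$

*Proof.* The first two identities follow from $EV=I$ and $EU=0$.

Write $\Gamma=\hat\Gamma+\bar\Gamma$. The columns of the derivative $\dot V$ lie in the range of $U$. Differentiating $U^\top HV=0$ therefore gives $\dot V=-T\Gamma V$. Since $THV=0$, we obtain

$$\hat\Delta^+=V^\top\big(\hat\Gamma-\hat HT\Gamma-\Gamma T\hat H\big)V,\qquad \hat\Delta^++\bar\Delta^+=V^\top\Gamma V.$$

Consequently

$$f_{\Delta^+}(x,z)=\xi^\top\hat\Gamma\xi-2(T\hat H\xi)^\top\Gamma\xi+2(Vz)^\top\Gamma\xi=\xi^\top\hat\Gamma\xi+2\eta^\top\Gamma\xi.$$

This is the first identity in (9).

Using $THV=0$ and $THT=T$, we also have

$$\begin{aligned}\eta^\top H\eta&=z^\top V^\top HVz+\xi^\top\hat HT\hat H\xi,\\ \eta^\top\hat H\xi&=z^\top V^\top\hat HVx-\xi^\top\hat HT\hat H\xi.\end{aligned}$$

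The terms containing $T$ cancel in $\xi^\top\hat H\xi+2\eta^\top\hat H\xi+2\eta^\top H\eta$. What remains is $g_{Z^+}(x,z)$. ∎

### B. The contraction estimate

In the next theorem, $M$ may be a random matrix with finite second moments. In that case $M^\top\hat PM$ and $M^\top\bar PM$ in (6) are replaced by their expectations.

**Theorem 5.** *Let $\hat W\succeq\epsilon I$ with $\epsilon>0$, let $\bar W\succeq0$, and let $\gamma\in[0,1]$.*

*(a) Suppose that $Z$ is positive and that $Z^+=\mathcal R(Z)$ satisfies $\hat P^++\bar P^+\preceq sI$. Then the derivative of $\mathcal R$ satisfies*

$$\|\mathcal R'(Z)\Delta\|_{Z^+}\le\Big(1-\frac{\epsilon}{2s}\Big)\|\Delta\|_Z.\tag{10}$$

*(b) Allow $(M,\hat W,\bar W,\gamma)$ to vary between iterations, with the same $\epsilon$. Let $\mathcal Z$ be a convex set of positive pairs with $\hat P\succeq pI$, where $p>0$. Suppose that every orbit starting in $\mathcal Z$ satisfies $\hat P_i+\bar P_i\preceq sI$ for all $i\ge0$. Then any two such orbits satisfy*

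$$|Z_i-\tilde Z_i|\le\frac{2s}{p}\Big(1-\frac{\epsilon}{2s}\Big)^i\,|Z_0-\tilde Z_0|.\tag{11}$$

*Proof.* (a) The pair $Z^+$ is positive, because $\hat P^+\succeq\epsilon I$. Assume $\|\Delta\|_Z=1$. Apply Lemma 4 with $\hat\Gamma=\mathbb E\{M^\top\hat\Delta M\}$ and $\bar\Gamma=\gamma\,\mathbb E\{M^\top\bar\Delta M\}$. By Lemma 3 and the linearity of $g$ in its subscript,

$$\begin{aligned}|f_{\Delta^+}(x,z)|&=\big|\mathbb E\{f_{(\hat\Delta,\gamma\bar\Delta)}(M\xi,M\eta)\}\big|\\&\le\mathbb E\{g_{(\hat P,\gamma\bar P)}(M\xi,M\eta)\}\\&=g_{Z^+}(x,z)-g_{(\hat W,\bar W)}(\xi,\eta).\end{aligned}$$

Since $E\xi=x$ and $E\eta=z$, the last line of (7) gives

$$g_{(\hat W,\bar W)}(\xi,\eta)\ge\epsilon\big(\|x+z\|^2+\|z\|^2\big)\ge\frac{\epsilon}{2s}\,g_{Z^+}(x,z).$$

This proves (10).

(b) By (7), we have $\|\Delta\|_Z\le|\Delta|/p$ on $\mathcal Z$, and $|\Delta|\le2s\|\Delta\|_Z$ at every point of an orbit. By the chain rule and (10), the derivative of $Z_0\mapsto Z_i$ has operator norm at most $(2s/p)(1-\epsilon/(2s))^i$ with respect to $|\cdot|$, at every point of $\mathcal Z$. Integrating along the segment from $Z_0$ to $\tilde Z_0$ gives (11). ∎

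The constants in (11) depend only on $\epsilon$, $p$ and $s$.

*Proof of Theorem 1(b).* Replace $\hat W$ by $W_0'$ and $\hat P$ by $\hat P+Y$, with $Y$ from Lemma 2. This adds $E^\top YE$ to $\hat H$, leaves the gain unchanged, and adds $Y$ to $\hat P^+$. We may therefore work with $\hat W\succ0$. The cone of positive semidefinite pairs becomes the invariant set $\{\hat P\succeq Y,\ \bar P\succeq0\}$.

With $V_\circ$ as in Section III, let $\Pi\succ0$ solve $\Pi=V_\circ^\top(\hat W+\bar W+M^\top\Pi M)V_\circ$. For $t\ge1$, define

$$\mathcal Z_t=\{Z:\ \hat P\succeq Y,\ \bar P\succeq0,\ \hat P+\bar P\preceq t\Pi\}.\tag{12}$$

If $Z\in\mathcal Z_t$, then (4) gives

$$\hat P^++\bar P^+\preceq V_\circ^\top(\hat W+\bar W+tM^\top\Pi M)V_\circ\preceq t\Pi.$$

Thus $\mathcal Z_t$ is compact, convex and invariant. By (11), a power of $\mathcal R$ is a strict contraction on it. Each non-empty $\mathcal Z_t$ therefore contains exactly one fixed point of $\mathcal R$, and (11) gives uniform exponential convergence to that point. The sets increase with $t$ and eventually contain any bounded set of admissible pairs. So there is a single fixed point $Z^*$.

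Now take any equilibrium. Let $Z_k$ be the pair of its undiscounted and discounted cost matrices from time $k$, shifted as above. These pairs are bounded and satisfy $Z_k=\mathcal R(Z_{k+1})$. Hence $Z_k=\mathcal R^i(Z_{k+i})\to Z^*$ as $i\to\infty$. Thus $Z_k=Z^*$, and $K_k$ is the gain that (6) assigns to $Z^*$. An equilibrium exists by part (a).

Finally, (10) shows that $I-\mathcal R'(Z^*)$ is invertible. In the original variables, $\mathcal R$ is rational in $Z$ and in the data. The implicit function theorem gives a local analytic branch of fixed points, whose gains are stabilising by continuity. For admissible data, both matrices on the branch solve stable Lyapunov equations with positive semidefinite forcing terms. They are therefore positive semidefinite, and the branch coincides with $Z^*$. ∎

## V. Multiple Equilibria for All Other Discounts

We construct a plant in which a disagreement between two discounted costs makes one gain depend sensitively on a later gain. A long delay then removes the influence of both discounted costs, while the undiscounted cost passes the sensitivity to earlier decisions.

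### A. The plant

Let $u_k=(v_k,w_k)\in\mathbb R^2$. The state consists of the last $n$ inputs, where $n$ covers all delays used below. This plant is controllable, and its matrix $A$ is nilpotent.

Let $e_0,e_1,e_2$ be sequences in $[0,1]$ with $e_j(0)=1$ and

$$\theta:=e_1(1)-e_2(1)\ne0.$$

Take $(a,b)=(9,36)$ or $(a,b)=(-1,-6)$. For $h\ge90$ and an integer $N\ge1$, put $\varrho=2bh^2/\theta$ and define

$$\begin{aligned}\ell_0(k)&=v_k^2+h^2w_k^2,\\ \ell_1(k)&=\tfrac12(v_k-w_{k-1}+\varrho v_{k-N-1})^2+h^3\Big(w_k-\frac{a-b}{h}v_{k-N}\Big)^2,\\ \ell_2(k)&=\tfrac12(v_k-w_{k-1}-\varrho v_{k-N-1})^2.\end{aligned}$$

We first study the objective

$$J_k=\sum_{i\ge0}\sum_{j=0}^2e_j(i)\,\ell_j(k+i)\tag{13}$$

under the conditions

$$e_0(N)\ge1-1/h,\qquad e_1(i),\,e_2(i)\le h^{-5}\quad\text{for all }i\ge N.\tag{14}$$

Consider feedback laws of the form

$$v_k=\phi_kw_{k-1},\qquad w_k=\frac{y_k}{h}v_{k-N},\qquad 0\le\phi_k\le\tfrac12,\quad|y_k|\le45.\tag{15}$$

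They are uniformly exponentially stabilising, since they imply $|v_{k+N+1}|\le(45/h)|v_k|$.

**Lemma 6.** *Assume (14), and let the inputs after time $k$ follow (15). Then the unique minimiser of (13) over $u_k$ also has the form (15), with*

$$\phi_k=\frac1{2+y_{k+N}^2+r_k},\qquad y_k=\frac{a-b\phi_{k+1}}{1+r_k'}.\tag{16}$$

*Here $|r_k|\le c/h$ and $0\le r_k'\le c/h$, where $c$ depends only on $\theta$. Both remainders are time-invariant functions of the later parameters, continuous in the product topology.*

*If (13) is truncated to times before $T$, the formulas and bounds hold for $k<T$, with the conventions $\phi_T=1$ and $y_t=0$ for $t\ge T$.*

*Proof.* Assign $v_t$ to the class $t$ and $w_t$ to the class $t+1$, modulo $N+1$. Each square in the stage costs involves only one class, as does each law in (15). The inputs $v_k$ and $w_k$ belong to different classes, so they can be optimised separately.

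Fix $t$, and let all later inputs follow (15). Consider the squares in the class of $v_t$ that occur after time $t$. Each is a multiple of $v_t^2$.

- At time $t+N$, the coefficient is $y_{t+N}^2$ in $\ell_0$ and $O(h)$ in $\ell_1$.
- At time $t+N+1$, the coefficients are $O(h^{-2})$ in $\ell_0$ and $O(h^4)$ in $\ell_1$ and $\ell_2$.
- Each further round of $N+1$ steps multiplies these bounds by at most $(45/h)^2\le1/4$.

Thus the coefficients from $\ell_0$ sum to $y_{t+N}^2+O(h^{-2})$. Those from $\ell_1$ and $\ell_2$ sum to $O(h^4)$, and their weights in $J_t$ and $J_{t-1}$ are at most $h^{-5}$.

Take $t=k$. Up to a constant, the terms of $J_k$ involving $v_k$ are

$$(v_k-w_{k-1})^2+(1+\sigma_k)v_k^2,\qquad 0\le\sigma_k=y_{k+N}^2+O(1/h).$$

The cross terms containing $\varrho$ cancel because $e_1(0)=e_2(0)$. Minimising gives the first formula in (16), with $0<\phi_k\le1/2$.

Next take $t=k+1$, and use $v_{k+1}-w_k=-(1-\phi_{k+1})w_k$. The part of $J_k$ that is linear in $w_k$ equals

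$$-\big[2h^2(a-b)+\theta\varrho(1-\phi_{k+1})\big]v_{k-N}w_k=-2h^2(a-b\phi_{k+1})v_{k-N}w_k.$$

The coefficient of $w_k^2$ is $h^3+h^2+\tau_k$, where $0\le\tau_k=O(1)$. Minimising gives the second formula, with $r_k'=1/h+\tau_k/h^3$. In particular, $|y_k|\le|a|+|b|\le45$.

The series defining $\sigma_k$ and $\tau_k$ converge uniformly, which proves continuity. Truncation only deletes nonnegative terms from them. It removes the leading term of $\sigma_k$ exactly when $k+N\ge T$. It removes the linear term containing $\varrho$ exactly when $k=T-1$. These two cases give the stated conventions. ∎

### B. Realising the weights

Suppose that the $d_j$ are not all the same geometric sequence. Set $e_0\equiv1$, and let $W_0$ represent $\ell_0(k)$. Assumption 1 then holds. After renumbering, one of two cases occurs.

*Case 1: $d_1$ and $d_2$ are distinct geometric sequences.* Take $e_j=d_j$, and let $W_j$ represent $\ell_j(k)$ for $j=1,2$.

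*Case 2: $d_1$ is not geometric.* There is $q\ge1$ with $d_1(q+1)\ne d_1(1)d_1(q)$, and necessarily $d_1(q)>0$. Take

$$e_1=d_1,\qquad e_2(i)=\frac{d_1(q+i)}{d_1(q)},$$

and let $W_1$ represent $\ell_1(k)+\ell_2(k-q)/d_1(q)$.

Set the remaining $W_j$ to zero. In both cases $\theta\ne0$, and (2) differs from (13) only by terms determined by $x_k$. Since $e_1$ and $e_2$ tend to zero, we may first choose $h$ as large as needed and then choose $N$ to satisfy (14).

*Proof of Theorem 1(c).* Take $(a,b)=(9,36)$. Extend the signs to all $k\in\mathbb Z$, periodically if they are periodic. Consider the compact convex set of two-sided sequences satisfying

$$1\le s_ky_k\le2,\qquad0.18\le\phi_k\le0.32.$$

Solving (16) for the later variables defines a map on this set:

$$\tilde y_{k+N}=s_{k+N}\sqrt{1/\phi_k-2-r_k},\qquad\tilde\phi_{k+1}=\frac{9-(1+r_k')y_k}{36}.$$

With zero remainders, the square root lies in $[1.06,1.89]$ and $\tilde\phi_{k+1}$ lies in $[0.19,0.31]$. For large $h$, the map is therefore a continuous self-map. It has a fixed point by the Schauder–Tychonoff theorem.

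The fixed point satisfies (16), so its restriction to $k\ge0$ is an equilibrium by Lemma 6. The entry $y_k/h$ of $K_k$ has sign $s_k$ and modulus at least $1/h$.

If the signs are periodic, the sequences with the same period form a compact convex invariant subset, and the same argument applies there. The two constant sign sequences give two distinct equilibrium gains. ∎

*Proof of Theorem 1(d).* Use Case 1 with $(a,b)=(-1,-6)$. The $i$th gain generated by (5) from zero is the gain at time $T-i$ in the problem truncated at any $T\ge i$. By Lemma 6 and backward induction, all these gains have the form (15). For large $h$,

$$|y_k-\psi(y_{k+N+1})|\le0.01\quad\text{for }k\le T-2,\qquad \psi(y):=\frac6{2+y^2}-1.$$

Let $I_0=[-0.1,0.1]$ and $I_1=[1.97,2.02]$. Then

$$\psi(I_0)\subset[1.985,2],\qquad\psi(I_1)\subset[-0.02,0.03].$$

Since $y_{T+N-1}=0$, the values $y_{T-2-l(N+1)}$ for $l=0,1,2,\dots$ lie alternately in $I_1$ and $I_0$. The gains do not converge. ∎

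**Remark 7.** The examples can be given $Q\succ0$. Adding $\|x_k\|^2/(nh)$ to $\ell_0(k)$ adds at most $1/h$ to the total weight of each square $v_t^2$ or $w_t^2$. This affects only the remainders in (16). The costs $\ell_1$ and $\ell_2$ have the form $\|Cx_k+Du_k\|^2$, so the failure occurs for chance constraints of the type used in [1].

## VI. Further Consequences

### A. Online gain updates

The gain selection methods of [1] use a table of fixed points computed offline. The time-varying estimate (11) shows that one iteration per sample can track these fixed points as the weight changes.

**Corollary 8.** *Take the data (3) under Assumption 1. Denote the map (6) and its fixed point by $\mathcal R_\lambda$ and $Z^*(\lambda)$. Fix $\bar\lambda\ge0$ and a positive semidefinite $Z_0$. There are constants $c$ and $\kappa\in(0,1)$ such that, for every sequence $\lambda_k\in[0,\bar\lambda]$, the recursion $Z_{k+1}=\mathcal R_{\lambda_k}(Z_k)$ satisfies*

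$$|Z_k-Z^*(\lambda_k)|\le c\kappa^k+c\sum_{j=0}^{k-1}\kappa^{k-1-j}|\lambda_{j+1}-\lambda_j|.$$

*Proof.* The set (12), constructed for $\bar\lambda$, is invariant for every $\lambda\le\bar\lambda$. For large $t$ it contains the shifted initial pair and all the fixed points.

Let $\Theta_j=\mathcal R_{\lambda_{k-1}}\circ\dots\circ\mathcal R_{\lambda_j}$, let $\Theta_k$ be the identity, and write $Z_j^*=Z^*(\lambda_j)$. Since $\Theta_j(Z_j^*)=\Theta_{j+1}(Z_j^*)$,

$$Z_k-Z_k^*=\Theta_0(Z_0)-\Theta_0(Z_0^*)+\sum_{j=0}^{k-1}\big[\Theta_{j+1}(Z_j^*)-\Theta_{j+1}(Z_{j+1}^*)\big].$$

Apply (11) to each difference. The function $Z^*$ is Lipschitz on $[0,\bar\lambda]$ by Theorem 1(b). ∎

### B. A single discount function

The classical time-inconsistent regulator has one stage cost:

$$J_k=\sum_{i\ge0}d(i)\|\xi_{k+i}\|_W^2,\qquad d(0)=1,\quad W\succeq0.\tag{17}$$

Equilibria are defined as in Section II. Quasi-hyperbolic discounting means $d(i)=\beta\delta^i$ for $i\ge1$.

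**Theorem 9.** *Let $\delta\in(0,1]$.*

*(a) Let $d(i)=\delta^i\big(\beta+(1-\beta)\gamma^i\big)$, with $\beta\in(0,1]$ and $\gamma\in[0,1)$. The case $\gamma=0$ is quasi-hyperbolic. If $(\sqrt\delta A,\sqrt\delta B,W)$ satisfies Assumption 1, then (17) has exactly one equilibrium. It is constant, and the initial gains of the finite horizon equilibria converge to it exponentially.*

*(b) Let $d$ be quasi-hyperbolic, let $(A,B)$ be controllable, and let $W=\operatorname{diag}(Q,R)\succ0$. The conclusion of (a) holds for $0<\beta\le2$. For every $\beta>2$, there is a scalar problem of this form with at least three equilibrium gains.*

*(c) Let $d$ be positive and non-increasing, with $d(i)\to0$ and $d(i+1)/d(i)\to1$. This includes the hyperbolic functions $d(i)=(1+\alpha i)^{-\nu}$ with $\alpha,\nu>0$. Then the conclusion of Theorem 1(c) holds for (17), for some controllable two-input problem whose data $(A,B,W)$ satisfy Assumption 1.*

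The proof is in Appendix B.

### C. Continuous time

Consider $dx=F\xi\,dt+G\xi\,d\omega$, where $\omega$ is a scalar Brownian motion. Let the running costs $W_0$ and $W_1$ have discount rates $\rho_0=0$ and $\rho_1\ge0$. With $t$ denoting time to go, the counterpart of (5) is

$$\dot P_j=V^\top H_jV,\qquad H_j=W_j+E^\top P_jF+F^\top P_jE+G^\top P_jG-\rho_jE^\top P_jE,\tag{18}$$

where $j=0,1$ and $V=V(L(H_0+H_1))$.

**Corollary 10.** *Suppose that the system is mean-square stabilisable, $W_0\succ0$ and $W_1\succeq0$. Then (18) has exactly one positive stationary pair $(P_0,P_1)$. Every solution starting from a positive pair exists for all $t\ge0$ and converges to it exponentially.*

The proof is in Appendix C.

## VII. Numerical Examples

Two explicit examples show why Theorem 1(b) cannot be obtained from optimality, and which properties the unique equilibrium lacks. Both use the data (3).

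*Example A (the limit need not be optimal).* Take

$$A=B=R=1,\quad Q=\tfrac18,\quad C^2=\tfrac78,\quad D=0,\quad\gamma=\tfrac12,\quad\lambda=1.$$

Substitution in (6) shows that $(\hat P,\bar P)=(\frac12,1)$ is the fixed point, with gain $-\frac12$. A constant stabilising gain $K$ gives

$$\frac{J_0}{x_0^2}=\frac{1/8+K^2}{1-(1+K)^2}+\frac{7/8}{1-(1+K)^2/2}.$$

The derivative at $K=-\frac12$ is $-\frac23+\frac47=-\frac2{21}$. The fixed point therefore does not minimise the objective over constant gains, contrary to [1, Remark 5].

The map is not monotone either. Its second component is

$$\bar P^+=\frac78+\frac{\bar P/2}{(1+\hat P+\bar P/2)^2},$$

which is strictly decreasing in $\hat P$ when $\bar P>0$.

*Example B (the trade-off need not be monotone).* Take two states and two inputs, with $x^{(1)}_{k+1}=0$ and $x^{(2)}_{k+1}=u_k^{(1)}$. Let $\gamma=0.1$, $Q=0$, $R=\operatorname{diag}(10^{-4},1)$, and

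$$\|Cx+Du\|^2=0.1\big(u^{(1)}-x^{(1)}\big)^2+\big(u^{(2)}-x^{(2)}\big)^2.$$

Two steps of backward induction give the equilibrium

$$u^{(2)}=\frac{\lambda}{1+\lambda}x^{(2)},\qquad u^{(1)}=\chi x^{(1)},\qquad\chi=\frac{0.1}{0.1+10^{-4}/\lambda+(\lambda+0.1)/(1+\lambda)^2}.$$

Table I evaluates both objectives from $x_0=(1,0)$.

**Table I.** Cost and constraint function in Example B.

| $\lambda$ | $\chi$ | $\sum_k\Vert u_k\Vert_R^2$ | $\sum_k\gamma^k\Vert Cx_k+Du_k\Vert^2$ |
|---|---|---|---|
| 0.1 | 0.3755 | 0.0012 | 0.0507 |
| 1 | 0.2666 | 0.0178 | 0.0556 |

Increasing the weight on the constraint makes both objectives worse. The same values arise with $D=0$ if $\gamma^{-1/2}(Cx_k+Du_k)$ is stored in extra states and penalised one step later.

By the continuity in Theorem 1(b), the strict inequalities persist under small perturbations that make the system controllable and $Q$ positive definite. The matrix monotonicity stated in [1, Lemma 6] therefore fails in general. A gain selection rule that relies on it should verify it for the computed gains.

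## VIII. Conclusion

For an undiscounted LQ cost combined with discounted quadratic terms, a stabilising equilibrium gain exists whenever the problem is stabilisable and detectable. Among non-increasing discount sequences tending to zero, the linear equilibrium is unique for all such problems exactly when the discounted terms share one geometric sequence. The reason is the metric (8), which is respected by both discounting and minimisation.

For stochastic MPC, any number of chance constraints with a common discount factor therefore gives a well-posed gain iteration. Two different discount factors, or one non-geometric weighting, can produce multiple equilibria. The examples in Theorem 1 use two inputs, and we do not know whether one input suffices.

## Appendix

### A. Proof of Lemma 2

Put $\tilde A=A-BR^{-1}S^\top$ and $\tilde Q=Q-SR^{-1}S^\top$. The kernel of $W_0$ consists of the vectors with $\tilde Qx=0$ and $u=-R^{-1}S^\top x$. Assumption 1 therefore says that $(\tilde A,\tilde Q)$ is detectable.

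Choose $\Lambda$ so that $A_\Lambda=\tilde A+\Lambda\tilde Q$ is Schur stable. Let $Y_\circ\succ0$ solve $Y_\circ-A_\Lambda^\top Y_\circ A_\Lambda=I$. For $\xi\in\ker W_0$ we have $M\xi=A_\Lambda x$, so

$$\xi^\top(E^\top Y_\circ E-M^\top Y_\circ M)\xi=\|x\|^2.$$

This form is positive definite on $\ker W_0$. Since $W_0\succeq0$, a Schur complement shows that $Y=tY_\circ$ gives $W_0'\succ0$ for small $t>0$.

For the second claim, choose $\epsilon>0$ with $W_0'\succeq\epsilon I$, and put $\Phi_k=MV_k$. Then

$$X_k+Y-\Phi_k^\top(X_{k+1}+Y)\Phi_k=V_k^\top W_0'V_k\succeq\epsilon I.$$

The matrices $X_k+Y$ are bounded and uniformly positive definite. They therefore define a uniform quadratic Lyapunov function. ∎

### B. Proof of Theorem 9

Replacing $(A,B)$ by $\sqrt\delta(A,B)$ reduces (a) and (b) to the case $\delta=1$.

*(a)* Apply Theorem 1(b) with $\hat W=\beta W$ and $\bar W=(1-\beta)W$.

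*(b)* Part (a) covers $\beta\le1$, so let $\beta>1$. Backward induction takes the form

$$K=-\beta(R+\beta B^\top PB)^{-1}B^\top PA,\qquad P^+=Q+K^\top RK+(A+BK)^\top P(A+BK).$$

Let $P\succ0$ and $-P\preceq\Delta\preceq P$. For a state $x$, put

$$u=Kx,\qquad x'=Ax+Bu,\qquad\zeta=(1-\beta)(R+\beta B^\top PB)^{-1}Ru.$$

The first-order condition is $Ru=-\beta B^\top Px'$. Using it to differentiate $P^+$ in the direction $\Delta$ gives

$$x^\top\Delta^+x=x'^\top\Delta(x'+2B\zeta).$$

We also have

$$\beta x'^\top PB\zeta=-u^\top R\zeta,\qquad\beta\|B\zeta\|_P^2=(1-\beta)u^\top R\zeta-\|\zeta\|_R^2.$$

Hence

$$\begin{aligned}|x^\top\Delta^+x|&\le\tfrac12\|x'\|_P^2+\tfrac12\|x'+2B\zeta\|_P^2\\&=\|x'\|_P^2-2u^\top R\zeta-\tfrac2\beta\|\zeta\|_R^2\\&\le\|x'\|_P^2+\tfrac\beta2\|u\|_R^2.\end{aligned}$$

For $\beta\le2$, this yields $\pm\Delta^+\preceq P^+-Q$. Whenever $P^+\preceq sI$, the derivative therefore contracts the spectral norm $\|P^{-1/2}\Delta P^{-1/2}\|$ by the factor $1-\lambda_{\min}(Q)/s$.

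By controllability, there is $K_\circ$ such that $\sqrt\beta(A+BK_\circ)$ is Schur stable. Let $\Pi$ solve $\Pi=V_\circ^\top(W+\beta M^\top\Pi M)V_\circ$. Since $\beta>1$, (4) gives

$$P^+\preceq V_\circ^\top(W+\beta M^\top PM)V_\circ.$$

So the sets $\{Q\preceq P\preceq t\Pi\}$, $t\ge1$, are invariant. Every bounded set of positive semidefinite matrices enters one of them after one step. Integration along segments gives uniform exponential convergence to a unique fixed point, as in Theorem 5.

Since $Q\succ0$, the gain at any positive semidefinite fixed point is stabilising and is an equilibrium gain. The undiscounted cost matrices of any equilibrium are bounded and satisfy the recursion. Uniqueness follows as in Theorem 1(b).

Now let $\beta>2$, and take a scalar problem with $B=R=1$. Then

$$P^+=Q+A^2\varphi(P),\qquad\varphi(P)=\frac{P(1+\beta^2P)}{(1+\beta P)^2}=P+\beta(\beta-2)P^2+O(P^3).$$

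Make the following choices in turn:

1. $p_2>0$ with $\varphi(p_2)>p_2$;
2. $A^2<1$ with $A^2\varphi(p_2)>p_2$;
3. $p_1\in(0,p_2)$ with $A^2\varphi(p_1)<p_1$;
4. $Q$ with $0<Q<p_1-A^2\varphi(p_1)$.

The function $Q+A^2\varphi(P)-P$ is positive at $0$, negative at $p_1$ and positive at $p_2$. It is negative for large $P$, because $\varphi$ is bounded. It therefore has at least three positive roots. Their gains $-\beta AP/(1+\beta P)$ are distinct.

*(c)* The sequence $d$ is not geometric. Define $q$, $e_1$ and $e_2$ from $d$ as in Case 2 of Section V-B. Choose $h$ large, and then choose $N$ to satisfy the second condition in (14).

Since $d(i+1)/d(i)\to1$, there is $q_0\ge1$ for which $e_0(i):=d(q_0+i)/d(q_0)$ satisfies the first condition in (14). Let $W$ represent

$$\ell_1(k)+\frac{\ell_2(k-q)}{d(q)}+\frac{\ell_0(k-q_0)}{d(q_0)}.$$

Then (17) differs from (13) only by terms determined by $x_k$. The input block of $W$ is $\operatorname{diag}(\frac12,h^3)\succ0$, and a trajectory of zero cost has zero input. Thus Assumption 1 holds, and the proof of Theorem 1(c) applies unchanged. ∎

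### C. Proof of Corollary 10

For small $\tau>0$, let $\mathcal R_\tau$ be the map (6) with

$$\hat W=\tau W_0,\qquad\bar W=\tau W_1,\qquad\gamma=1-\rho_1\tau,\qquad M=E+\tau F\pm\sqrt\tau\,G,$$

where the two signs are equally likely. Denote the vector field in (18) by $\mathcal F$. Since $EU=0$ and $EV=I$, we have

$$\mathcal R_\tau(Z)=Z+\tau\mathcal F(Z)+O(\tau^2),$$

uniformly on bounded sets of positive semidefinite pairs.

Mean-square stabilisability provides $V_\circ$ and an arbitrarily large $\Pi\succ0$ such that

$$V_\circ^\top(W_0+W_1+E^\top\Pi F+F^\top\Pi E+G^\top\Pi G)V_\circ\prec0.$$

By (4), the bound $\hat P+\bar P\preceq\Pi$ is then preserved by $\mathcal R_\tau$ for small $\tau$.

Choose $\epsilon>0$ with $W_0\succeq\epsilon I$, and $p>0$ with $2p\|F\|\le\epsilon$. If $\hat P\succeq pI$ and $\xi=Vx$, then

$$x^\top\hat P^+x\ge\tau\epsilon\|\xi\|^2+p\|x+\tau F\xi\|^2\ge p\|x\|^2.$$

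Thus the compact convex set

$$\mathcal Z=\{\hat P\succeq pI,\ \bar P\succeq0,\ \hat P+\bar P\preceq\Pi\}$$

is invariant. It contains any given compact set of positive pairs if $p$ is small and $\Pi$ is large.

The field $\mathcal F$ is smooth near $\mathcal Z$. As $\tau\to0$, the interpolated iterates therefore converge locally uniformly to the solution of (18). That solution is global and remains in $\mathcal Z$. Passing to the limit in (11), with $s=\|\Pi\|$, gives

$$|Z(t)-\tilde Z(t)|\le\frac{2s}{p}\exp\Big(-\frac{\epsilon t}{2s}\Big)|Z(0)-\tilde Z(0)|.$$

For large $t$, the time-$t$ map is a strict contraction of $\mathcal Z$. Its unique fixed point is stationary, because the flow maps commute. Uniqueness among positive pairs and exponential convergence follow. ∎
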